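# The Limits of Randomization in Constrained Distributed Two-Facility Location with Max-Variant Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained distributed two-facility location problem of Xu, Liu and Fang, agents on a line are partitioned into groups. Every group nominates two locations from a multiset of candidates, two of the nominated locations receive the facilities, and an agent pays her distance to the farther one. The published bounds concern deterministic mechanisms. We ask how far they can be improved by mechanisms that are strategyproof in expectation, when the groups and the final step toss independent coins and the final step sees only the nominated locations. For the Average-of-Average cost, where the published deterministic bounds are 3 and 7, we prove that the optimal distortion is exactly 5/2. For the Max-of-Max and Max-of-Average costs it is exactly 3. For the Average-of-Max cost we show that it lies between 2 and 59/20, whereas with a single facility it is exactly 3. Thus, for this objective, having to build a second facility strictly lowers the optimal distortion.

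**Keywords:** Mechanism design without money · Facility location · Randomized · Distributed · Distortion

## 1 Introduction

A planner who locates public facilities usually has to rely on what residents say about where they live. Approximate mechanism design without money [13] asks how much efficiency must be given up so that nobody gains by lying. Two further obstacles are common. Only some sites may be available, and the decision may be distributed: each district makes a proposal, and the planner sees nothing but the proposals.

Xu, Liu and Fang [16] combined these features in a model with two facilities and max-variant cost. They proved constant bounds on the distortion of deterministic strategyproof mechanisms under four social objectives. Two of the bounds were later improved in joint work with Voudouris [17].

Randomization is the natural way around their lower bounds. With one facility and no groups, it lowers the optimal ratio for the average cost from 3 to 2 [5]. In this paper we study how much of that gain survives in the distributed model.

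The second facility makes this more than a single-facility question. A group may nominate two locations far apart. Such a pair is a poor outcome, but it can tell the planner that the group is divided, and it changes the incentives within the group. Our main lower bound shows that these pairs do not help in the worst case for the Average-of-Average cost. For the Average-of-Max cost, we show that they do help.

### 1.1 Our Results

We consider mechanisms that are strategyproof in expectation and may randomize in both steps, with independent coins. As in [16], the second step receives only the representative locations. Table 1 summarizes the bounds.

**Table 1.** Optimal distortion of strategyproof distributed mechanisms. A single number is a tight bound. The last two columns are proved here.

| Social objective | Deterministic [16, 17] | Randomized | Randomized, one facility |
|---|---|---|---|
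| Average-of-Average | $[3,\ 7]$ | $5/2$ | $5/2$ |
| Max-of-Max | $3$ | $3$ | $3$ |
| Max-of-Average | $[\frac{3+\sqrt{17}}2,\ 2+\sqrt5]$ | $3$ | $3$ |
| Average-of-Max | $[3,\ 2+\sqrt5]$ | $[2,\ 59/20]$ | $3$ |

The main result is the tight bound of $5/2$ (Theorems 2 and 3). The lower bound needs only four sites and at most two groups of equal size. It covers mechanisms that use exact reported locations, nominate arbitrary ordered pairs, and treat the groups asymmetrically in the second step.

The second result is the separation between one and two facilities in the last row (Theorems 5 and 6). We do not determine the exact two-facility value in that row. The two middle rows are short adaptations of known arguments.

### 1.2 Related work

**Facility location with candidate locations.** For one facility and the social cost, Feldman et al. [5] proved that a suitably distributed random quantile achieves the optimal ratio 2. Condition (3) below is modelled on their spike mechanism. Tang et al. [14] studied the maximum cost. Zhao et al. [18] and Lotfi and Voudouris [10] studied two facilities with max-variant cost. We use the observation of [18] that preferences over adjacent pairs are single-peaked. Rules based on three sampled agents appear in Fain et al. [4].

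**Distributed facility location.** Distributed distortion was introduced in [7], and the four objectives in [2]; see also [15]. Tight deterministic bounds are known for one facility [6, 8] and for two facilities placed at agents' locations [3]. In particular, for one facility with candidates and equal groups, the optimal deterministic strategyproof distortion for the social cost is 7 [8]. Randomized two-step voting rules were studied in [9] and by Abam et al. [1]. The latter showed that a random dictator in each step has distortion at most 3 for all four objectives. They also showed that this is essentially optimal for ordinal rules in general metric spaces.

## 2 Preliminaries

The agents are partitioned into groups $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$, with $k\ge1$. Agent $i$ has a private location $x_i\in\mathbb R$. The candidates form a multiset $A=\{a_1\le\dots\le a_m\}$. A *pair* is an ordered pair $\mathbf w=(w_1,w_2)$ whose entries form a submultiset of $A$. An agent at $x$ pays
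$$c(x,\mathbf w)=\max\{|x-w_1|,|x-w_2|\}=\Big|x-\frac{w_1+w_2}2\Big|+\frac{|w_1-w_2|}2 .$$
We write $\langle z\rangle$ for $(z,z)$, and call $A$ *doubled* if each of its locations occurs exactly twice.

**Randomized Distributed Mechanism.** For each $A$, a mechanism consists of a local rule and a central rule.

- Step 1. The local rule maps the reports of a group to a distribution over pairs. Every group independently draws a pair of representatives from its distribution and *sends* it.
- Step 2. The central rule receives the list of the $k$ pairs. Using fresh coins, it outputs a pair contained in the multiset of the $2k$ representatives.

*Remark 1.* This is the randomized form of properties (P1)–(P3) of [16], with independent coins as in [1]. A representative is a point of the line, so copies of one location are not distinguished, as in the lower bounds of [16]. The central rule may use the order of the groups and the order within each pair.

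**Social Objectives.** The objectives AoA, MoM, MoA and AoM first take the average or maximum cost within each group, and then the average or maximum over groups. For example,
$$\mathrm{AoA}(\mathbf w)=\frac1k\sum_d\frac1{n_d}\sum_{i\in N_d}c(x_i,\mathbf w),\qquad \mathrm{AoM}(\mathbf w)=\frac1k\sum_d\max_{i\in N_d}c(x_i,\mathbf w).$$

**Strategyproofness and Distortion.** A mechanism is *strategyproof* if no agent can lower her expected cost by misreporting, whatever the others report. Its *distortion* is the least $\rho$ such that, on every instance, the expected objective value is at most $\rho$ times the optimum.

*Remark 2.* In the single-facility problem, each group sends one location and Step 2 selects one of them. This is the same as a two-facility mechanism on a doubled multiset that uses only pairs $\langle z\rangle$.

**Peaks.** Let $\mathbf p_j=(a_j,a_{j+1})$ for $j\le m-1$, and $\tau_j=(a_j+a_{j+2})/2$ for $j\le m-2$. Since $c(x,\mathbf p_j)=\max\{x-a_j,\,a_{j+1}-x\}$, we have
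$$\begin{aligned}0\le c(x,\mathbf p_{j+1})-c(x,\mathbf p_j)&\le a_{j+2}-a_{j+1}&&\text{if }x\le\tau_j,\\ 0\le c(x,\mathbf p_j)-c(x,\mathbf p_{j+1})&\le a_{j+1}-a_j&&\text{if }x>\tau_j.\end{aligned}\tag{1}$$
The *peak* of $x$ is the index $t(x)=1+|\{j:\tau_j<x\}|$.

The interval spanned by any pair contains some $\mathbf p_j$. Hence each objective has an optimal solution of the form $\mathbf p_o$, and by (1), $\mathbf p_{t(x)}$ is a cheapest pair for $x$. The triangle inequality through $x$ then gives, for every index $o$,
$$a_{t(x)+1}-a_{o+1}\le 2c(x,\mathbf p_o),\qquad a_o-a_{t(x)}\le2c(x,\mathbf p_o).\tag{2}$$
If $A$ is doubled, the thresholds come in equal pairs, so $\mathbf p_{t(x)}$ always has the form $\langle z\rangle$.

All our mechanisms belong to the following class.

**Interval Mechanisms**

- Step 1. Each group draws indices $L\le R$ and sends $(a_L,a_{R+1})$.
- Step 2. With probabilities that depend only on $k$, apply one of two rules. *Random Group* outputs the pair of a uniformly random group. *Median-of-Three* draws three distinct groups uniformly at random, and outputs the median of their left representatives together with the median of their right representatives.

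The output is feasible, because the median of the three indices $L$ is at most the median of the three indices $R$.

**Theorem 1.** *An interval mechanism is strategyproof if the following holds for every agent, whatever the others report:*

$(*)$ *for every interval $J$ of indices containing her peak, reporting truthfully maximizes $\Pr([L,R]\subseteq J)$ in her group.*

*Condition $(*)$ holds if $L=R$ is the peak of the $\lceil\alpha n_d\rceil$-th leftmost agent, where $\alpha\in(0,1]$ is drawn independently of the reports.*

*Proof.* Consider an agent at $x$ with peak $t$. Fix the pairs of the other groups and the coins of Step 2, and let $(a_{L^*},a_{R^*+1})$ be the output. Her cost is never below $c(x,\mathbf p_t)$. For $s\ge c(x,\mathbf p_t)$, her cost is at most $s$ exactly when $L^*\ge u$ and $R^*\le v$, for some indices $u\le t\le v$ determined by $x$ and $s$.

The condition $L^*\ge u$ is always true, always false, or equivalent to $L\ge u$. The analogous statement holds for $R^*\le v$. So the event that she pays at most $s$ is either empty or of the form in $(*)$. Truthful reporting maximizes its probability for every $s$, and therefore minimizes her expected cost.

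For the last claim, fix $\alpha$. The selected index is the point nearest to her reported peak in an interval determined by the others. If that interval meets $J$, its point nearest to $t$ lies in $J$. ∎

A group is *pure at $x$* if all its agents are at $x$. Part (i) of the next lemma is due to Lu et al. [11].

**Lemma 1.** *Let $M$ be strategyproof, with finite distortion for one of the four objectives.*

*(i) Agents at a common location cannot lower their expected cost by misreporting together.*

*(ii) If $A$ is doubled and $z$ is the unique location of $A$ closest to $x$, then a group that is pure at $x$ sends $\langle z\rangle$ with probability 1.*

*Proof.* For (i), change the reports one at a time. No change lowers the expected cost at the common location.

For (ii), let the group be the only one, so that the output is its pair up to order. If it reports $z$, the optimum is 0, so it must send $\langle z\rangle$. By (i), its expected cost when it is at $x$ is at most $|x-z|$. Every pair other than $\langle z\rangle$ costs more. ∎

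The following estimate is proved in the appendix.

**Lemma 2.** *Let $k\ge3$, $\kappa\ge1$, and let $f_1,\dots,f_k\in[0,1]$ have mean $F$. Mark each group $d$ independently with probability at most $\kappa f_d$. Let $Q$ be the probability that at least two of three distinct, uniformly random groups are marked. Then $(1-F)Q\le\frac9{16}\kappa^2F$.*

## 3 Average-of-Average cost

We show that the optimal distortion for this objective is $5/2$. The upper bound is attained by the following mechanism, which is strategyproof by Theorem 1.

**Trimmed Quantile Mechanism**

- Step 1. Each group $d$ draws $\alpha_d$ uniformly from $[\frac18,\frac78]$. It sends $\mathbf p_t$, where $t$ is the peak of its $\lceil\alpha_dn_d\rceil$-th leftmost agent.
- Step 2. Apply Random Group if $k\le2$, and Median-of-Three if $k\ge3$.

**Theorem 2.** *For the Average-of-Average cost, the Trimmed Quantile mechanism has distortion at most $5/2$.*

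*Proof.* Give each agent of group $d$ the weight $1/(kn_d)$. The output is always an adjacent pair. Let $Q_j$ be the probability that its index exceeds $j$, and let $F_j$ be the weight of the agents strictly to the right of $\tau_j$. We claim that
$$(1-F_j)Q_j\le\tfrac34F_j\qquad\text{and}\qquad F_j(1-Q_j)\le\tfrac34(1-F_j).\tag{3}$$

Let $f_d$ be the fraction of group $d$ strictly to the right of $\tau_j$. The group sends an index above $j$ exactly when $\alpha_d>1-f_d$. This has probability $q(f_d)$, where $q(f)$ is $(8f-1)/6$ truncated to $[0,1]$. Since $q(1-f)=1-q(f)$, it suffices by symmetry to prove the first inequality in (3).

If $k\ge3$, we use $q(f)\le8f/7$. Lemma 2 gives the inequality with the constant $36/49<3/4$.

If $k\le2$, we use $q(f)\le\frac{3f}{2(2-f)}$, which follows from $9f-(8f-1)(2-f)=2(2f-1)^2$. As $2-f_d\ge2(1-F_j)$, we get $(1-F_j)q(f_d)\le\frac34f_d$. Averaging over $d$ proves the claim.

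Let $\mathbf p_o$ be optimal and write $V_j=\mathrm{AoA}(\mathbf p_j)$. By telescoping, (1) and (3),
$$\begin{aligned}\mathbb E[\mathrm{AoA}]-V_o&=\sum_{j\ge o}Q_j(V_{j+1}-V_j)+\sum_{j<o}(1-Q_j)(V_j-V_{j+1})\\&\le\frac34\Big[\sum_{j\ge o}F_j(a_{j+2}-a_{j+1})+\sum_{j<o}(1-F_j)(a_{j+1}-a_j)\Big].\end{aligned}$$
An agent with peak $t$ contributes to the bracket her weight times $a_{t+1}-a_{o+1}$ if $t\ge o$, and her weight times $a_o-a_t$ otherwise. By (2), the bracket is at most $2V_o$. Hence $\mathbb E[\mathrm{AoA}]\le\frac52V_o$. ∎

**Theorem 3.** *For the Average-of-Average cost, every strategyproof randomized distributed mechanism has distortion at least $5/2$. This holds even for $A=\{-3,-3,-1,-1,1,1,3,3\}$ and at most two groups of equal size.*

Fix this $A$ and a strategyproof mechanism with distortion at most $1+2\lambda$ on these instances. A pair is *inner* if it uses only $\pm1$, and *split* if it is $(-1,1)$ or $(1,-1)$. The central rule could try to treat a split pair as an abstention. The sites $\pm3$ serve to show that this would violate strategyproofness.

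Our two-group instances consist of a *test group* and a pure *companion*. Let $\Gamma_z(\mathbf y)$ be the random output when the test group sends $\mathbf y$ and the companion sends $\langle z\rangle$. Put
$$\gamma^+=\Pr[\Gamma_{-1}(\langle1\rangle)\text{ uses }1],\qquad\gamma^-=\Pr[\Gamma_1(\langle-1\rangle)\text{ uses }-1].$$
The test group can be listed first or second. Every output on the lists $(\langle1\rangle,\langle-1\rangle)$ and $(\langle-1\rangle,\langle1\rangle)$ uses $1$ or $-1$, so the two resulting values of $\gamma^++\gamma^-$ sum to at least 2. We fix an order for which
$$\gamma^++\gamma^-\ge1.\tag{4}$$

Fix a rational $f\in(0,1)$ and a group size $n$ such that $fn$ is an integer. For $u,v\in(0,1]$, let $G(u,v)$ be the group with a *left block* of $(1-f)n$ agents at $-u$ and a *right block* of $fn$ agents at $v$. By Lemma 1(i), neither a block nor a pure group can gain by misreporting.

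Let $\sigma_\theta$ be the distribution of the pair sent by $G(\theta,\theta)$. There are finitely many pairs, so $\sigma_\theta$ converges to some $\sigma$ along a sequence $\theta\to0$, which we fix.

The distribution $\sigma$ is supported on inner pairs. Indeed, when $G(\theta,\theta)$ is the only group, its right block can secure cost $1+\theta$ by reporting $-\theta$. An inner pair costs this block at least $1-\theta$, and any other pair costs at least $3-\theta$. So the other pairs have total probability at most $\theta$.

Let $\sigma^+,\sigma^-,\sigma^0$ be the probabilities under $\sigma$ of $\langle1\rangle$, of $\langle-1\rangle$, and of the split pairs. Write $g_z(\mathbf y)=\Pr[\Gamma_z(\mathbf y)\text{ uses }1]$. The next two lemmas bound $\mathbb E_\sigma[g_{-1}]$ from both sides.

**Lemma 3.** $\mathbb E_\sigma[g_{-1}]\le\lambda f/(2-f)$.

*Proof.* Let the test group be $G(u,v)$ and let the companion be at $-1$. Let $e(u,v)$ be the probability that the output is not inner. Let $h^+(u,v)$ and $h^-(u,v)$ be the probabilities that its midpoint is $\ge0$ and $\le0$, respectively. All midpoints are integers, so for $s\in[0,1]$ the expected costs at $-s$ and at $s$ are, respectively,
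$$1-s+2(e+sh^+)\qquad\text{and}\qquad1-s+2(e+sh^-).\tag{5}$$

We first show that $e(1,v)=o(v)$ as $v\to0$. The right block of $G(1,v)$ can force the output $\langle-1\rangle$ by reporting $-1$, so $e(1,v)\le v$. It can also report any $v'\in(0,1]$, so
$$e(1,v)+vh^-(1,v)\le e(1,v')+vh^-(1,v').$$
Let $\ell=\liminf_{v'\to0}h^-(1,v')$. Since $e(1,v')\to0$, we obtain $e(1,v)/v\le\ell-h^-(1,v)$. The right side has upper limit 0 as $v\to0$, as required.

The left block of $G(\theta,\theta)$ can report $-1$. By (5), $\theta h^+(\theta,\theta)\le e(1,\theta)+\theta h^+(1,\theta)$, and hence
$$h^+(\theta,\theta)\le h^+(1,\theta)+o(1).$$

In the instance with test group $G(1,\theta)$, weight $f/2$ lies at $\theta$ and the rest lies at $-1$. Comparing the mechanism with $\langle-1\rangle$ gives
$$2(2-f)\,h^+(1,\theta)+f(1-\theta)\le(1+2\lambda)f(1+\theta).$$
Thus $h^+(\theta,\theta)\le\lambda f/(2-f)+o(1)$.

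Finally, $h^+(\theta,\theta)$ is a fixed linear function of $\sigma_\theta$. If $\mathbf y$ is inner then so is $\Gamma_{-1}(\mathbf y)$, and an inner pair has midpoint $\ge0$ exactly when it uses $1$. So $h^+(\theta,\theta)\to\mathbb E_\sigma[g_{-1}]$ along our sequence. ∎

**Lemma 4.** $\mathbb E_\sigma[g_{-1}]\ge\gamma^+\sigma^++(1-\lambda)\sigma^0$.

*Proof.* For an inner pair $\mathbf y$, let $r(\mathbf y)$ be the probability that $\Gamma_{-3}(\mathbf y)$ avoids $-3$. In that event the output equals $\mathbf y$ up to order. Hence $g_{-3}(\mathbf y)\ge r(\mathbf y)$ for split $\mathbf y$. We consider three kinds of instances, in which $\delta>0$ tends to 0.

**Companion near $-2$.** A companion at $-2-\delta$ sends $\langle-3\rangle$, one at $-2+\delta$ sends $\langle-1\rangle$, and each can imitate the other. So for every fixed test group, the expected cost at $-2$ is the same under $\Gamma_{-3}$ and $\Gamma_{-1}$. We apply this to a test group that is pure at $1$, and to $G(\theta,\theta)$ along our sequence. A pair within $\{-3,-1,1\}$ has cost 3 at $-2$ if it uses $1$, and cost 1 otherwise. Therefore
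$$g_{-3}(\langle1\rangle)=\gamma^+,\qquad\mathbb E_\sigma[g_{-3}]=\mathbb E_\sigma[g_{-1}].\tag{6}$$

**Companion at $-3$.** For inner $\mathbf y$, the expected cost of $\Gamma_{-3}(\mathbf y)$ at $0$ is $3-2r(\mathbf y)$. Pure test groups at $-\delta$ and $\delta$ can imitate each other, so $r(\langle-1\rangle)=r(\langle1\rangle)$. Call this value $r_0$. The left block of $G(\theta,\theta)$ can make its group send $\langle1\rangle$ by reporting $\theta$. In the limit this gives $\mathbb E_\sigma[r]\ge r_0$. Subtracting the contributions of $\langle1\rangle$ and $\langle-1\rangle$, we get
$$\sum_{\mathbf y\text{ split}}\sigma(\mathbf y)\,g_{-3}(\mathbf y)\ge\sum_{\mathbf y\text{ split}}\sigma(\mathbf y)\,r(\mathbf y)\ge r_0\sigma^0.\tag{7}$$

**Companion at $-2-\delta$, test group pure at $-1$.** The companion pays at least $1-\delta$, and the test group pays $2(1-r_0)$ in expectation. Comparing with $\langle-1\rangle$ gives $1-\delta+2(1-r_0)\le(1+2\lambda)(1+\delta)$. Hence $r_0\ge1-\lambda$.

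Together with (6) and (7), this proves the lemma. ∎

*Proof of Theorem 3.* Suppose that $\lambda<3/4$. A companion at $-1$ and a pure test group at $\delta$ give $2\gamma^++1-\delta\le(1+2\lambda)(1+\delta)$, so $\gamma^+\le\lambda$. Symmetrically, $\gamma^-\le\lambda$. Put $\gamma=\gamma^+$. By (4), we have $\gamma^-\ge1-\gamma$ and $\frac14<\gamma<\frac34$.

The proofs of Lemmas 3 and 4 also apply with left and right exchanged, for the same $\sigma$. Thus
$$\gamma\sigma^++(1-\lambda)\sigma^0\le\frac{\lambda f}{2-f},\qquad(1-\gamma)\sigma^-+(1-\lambda)\sigma^0\le\frac{\lambda(1-f)}{1+f}.$$
Divide these by $\gamma$ and $1-\gamma$, respectively, and add. The coefficient of $\sigma^0$ becomes $\frac{1-\lambda}{\gamma(1-\gamma)}\ge1$. Since $\sigma^++\sigma^-+\sigma^0=1$, we obtain
$$1\le\lambda\left[\frac f{\gamma(2-f)}+\frac{1-f}{(1-\gamma)(1+f)}\right].\tag{8}$$

The number $\gamma$ depends only on the central rule. So (8) holds for all rational $f\in(0,1)$, and by continuity for all $f\in(0,1)$. Let $s=\sqrt\gamma$ and $t=\sqrt{1-\gamma}$, and take $f=\frac{2s-t}{s+t}$. This lies in $(0,1)$ because $\frac12<\frac st<2$. The bracket in (8) then equals
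$$\frac{2s-t}{3s^2t}+\frac{2t-s}{3st^2}=\frac43-\frac{(2st-1)^2}{3s^2t^2}\le\frac43 .$$
Hence $\lambda\ge3/4$, a contradiction. ∎

*Remark 3.* Theorem 3 uses a doubled multiset, and on doubled multisets the Trimmed Quantile mechanism uses only pairs $\langle z\rangle$. By Remark 2, the bound $5/2$ is therefore also tight for one facility. For groups of equal size, both statements apply to the social cost as well.

## 4 Max-of-Max cost and Max-of-Average cost

For these objectives, the analysis of Abam et al. [1] and an instance of Xu et al. [16] carry over.

**Uniform Quantile Mechanism**

- Step 1. Proceed as in the Trimmed Quantile mechanism, but with $\alpha_d$ uniform on $(0,1]$.
- Step 2. Apply Random Group.

**Theorem 4.** *The Uniform Quantile mechanism is strategyproof and has distortion at most 3 for all four objectives. For the Max-of-Max and Max-of-Average costs, no strategyproof randomized distributed mechanism has smaller distortion. Both statements also hold for one facility.*

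*Proof.* Strategyproofness follows from Theorem 1. Let $\mathbf o$ be optimal, and let $X$ be the location of the agent whose peak is output. For every $x$,
$$c(x,\mathbf p_{t(X)})\le|x-X|+c(X,\mathbf o)\le c(x,\mathbf o)+2c(X,\mathbf o).$$
So the objective exceeds its optimum by at most $2c(X,\mathbf o)$. Moreover, $\mathbb E[c(X,\mathbf o)]=\mathrm{AoA}(\mathbf o)$, which is at most the value of $\mathbf o$ under each of the four objectives.

For the lower bound, take $A=\{-2,-2,0,0,2,2\}$ and two single-agent groups at $\pm(1+\delta)$. By Lemma 1, they send $\langle\pm2\rangle$. Every possible output has value $3+\delta$, while $\langle0\rangle$ has value $1+\delta$. The single-facility statements follow as in Remark 3. ∎

## 5 Average-of-Max cost

Here the bound 3 of Theorem 4 can be beaten with two facilities, but not with one. Our mechanism lets a divided group send a pair that spans its peaks, and sometimes shrinks this pair from both ends.

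**Shrinking Interval Mechanism**

- Step 1. Let $i\le j$ be the smallest and largest peaks in the group. Draw $[L,R]$ uniformly from the four entries of the appropriate row, and send $(a_L,a_{R+1})$.

| $j-i$ | Entries |
|---|---|
| $0$ or $1$ | $[i,i],\ [i,i],\ [j,j],\ [j,j]$ |
| $2$ | $[i,i],\ [i+1,i+1],\ [j,j],\ [i,j]$ |
| $3$ | $[i+1,i+1],\ [i+2,i+2],\ [i,j],\ [i,j]$ |
| $\ge4$ | $[i+2,j-2],\ [i+1,j-1],\ [i,j],\ [i,j]$ |

- Step 2. If $k\ge3$, apply Median-of-Three with probability $2/35$. In all other cases, apply Random Group.

**Lemma 5.** *The Shrinking Interval mechanism is strategyproof.*

*Proof.* We verify $(*)$ for an interval $J=[u,v]$ containing the agent's peak. Let $\xi$ be uniform on the list $(0,0,1,2)$, and let $H(s)=\Pr[\xi\ge s]$. In every row, $L$ is distributed as $\min\{i+\xi,j\}$ and $R$ as $\max\{j-\xi,i\}$.

Let $i,j$ be the extreme peaks under her truthful report. If $i<u$, then $i$ is another agent's peak, so no report of hers can raise the smallest peak. The symmetric statement holds if $j>v$. Since $H(s)=1$ for $s\le0$, every report satisfies
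$$\Pr([L,R]\subseteq J)\le\min\{H(u-i),\,H(j-v)\}.$$

If $i\ge u$, the truthful probability is $\Pr[R\le v]=H(j-v)$, which attains this bound. The case $j\le v$ is symmetric.

Now let $i<u\le v<j$. If $j-i\ge3$, the table shows that the bound is again attained. If $j-i=2$, then $u=v=i+1$ and the truthful probability is $1/4$. A report that changes the extreme peaks puts one of them at distance at least 2 from $J$, and so yields probability at most $H(2)=1/4$. ∎

**Theorem 5.** *For the Average-of-Max cost, the Shrinking Interval mechanism has distortion at most $59/20$. Every strategyproof randomized distributed mechanism has distortion at least 2.*

*Proof.* Let $\mathbf p_o$ be optimal, and let $C_d$ be the largest cost in group $d$ under $\mathbf p_o$. Define the *overhangs* of a pair $(a_L,a_{R+1})$ by
$$Z^+=\max\{a_{R+1}-a_{o+1},0\},\qquad Z^-=\max\{a_o-a_L,0\}.$$
Let $Z_d$ be the larger overhang of the pair sent by group $d$. By (2), $Z_d\le2C_d$.

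Consider a group with extreme peaks $i\le j$. Call it *right-sided* if $j-i\le1$ and $i>o$, and then put $b_d=a_{i+1}-a_{o+1}$. Call it *left-sided* if $j-i\le1$ and $j<o$, and then put $b_d=a_o-a_j$. For all other groups put $b_d=0$. In every case $Z_d\ge b_d$. We claim that
$$b_d+\tfrac87\,\mathbb E[Z_d-b_d]\le2C_d.\tag{9}$$

For a right- or left-sided group, $Z_d=b_d$ with probability at least $1/2$, which gives (9). For any other group it suffices to find one entry with $Z_d\le C_d$, since then $\mathbb E[Z_d]\le\frac74C_d$.

If $R\le j-2$, then $a_{R+1}\le a_{j-1}\le\tau_{j-1}$ lies to the left of the group's rightmost agent, so $Z^+\le C_d$. Likewise, $L\ge i+2$ implies $Z^-\le C_d$. The following entries therefore work.

- If $j-i\ge4$, take $[i+2,j-2]$.
- If $j-i\in\{2,3\}$, take $[j-2,j-2]$ when $o\le j-2$, and $[i+2,i+2]$ when $o\ge i+2$.
- In every remaining case, $[o,o]$ is an entry.

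This proves (9).

From now on, $Z^\pm$ denote the overhangs of the output. The largest cost in group $d$ is at most $C_d+\max\{Z^-,Z^+\}$. All agents of a right-sided group weakly prefer $\mathbf p_i$ to $\mathbf p_o$, so for such a group the bound improves to $C_d+\max\{Z^-,Z^+-b_d\}$. The symmetric bound holds for left-sided groups.

For $s>0$, let $P^+(s)$ and $P^-(s)$ be the sets of right-sided and left-sided groups with $b_d>s$. *Charge* group $d$ at level $s$ if $Z^+>s$ and $d\notin P^+(s)$, or if $Z^->s$ and $d\notin P^-(s)$. By the preceding bounds, the largest cost in group $d$ exceeds $C_d$ by at most the measure of the levels at which it is charged.

Fix $s$. Let $\pi^\pm=|P^\pm(s)|/k$ and $\pi=\pi^++\pi^-$. Call a group *loose* if $b_d\le s<Z_d$, and let $\nu$ be the expected fraction of loose groups. A group in $P^\pm(s)$ sends a pair with overhang above $s$ on its own side and no overhang on the other side. Any other group that is not loose has both overhangs at most $s$.

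Under Random Group, the expected fraction of charged groups is therefore at most
$$\pi^+(1-\pi^+)+\pi^-(1-\pi^-)+\nu.$$
This is at most $\pi+\nu$, and at most $\pi/2+\nu$ if $k\le2$.

Under Median-of-Three, a loose group is drawn with probability at most $3\nu$. Otherwise, charges arise only if two of the drawn groups lie in the same set $P^\pm(s)$, and then a fraction $1-\pi^\pm$ is charged. By Lemma 2 with $\kappa=1$ and $f_d\in\{0,1\}$, the expected charged fraction is at most $\frac9{16}\pi+3\nu$.

So for every $k$, the expected charged fraction under Step 2 is at most
$$\tfrac{33}{35}(\pi+\nu)+\tfrac2{35}\big(\tfrac9{16}\pi+3\nu\big)=\tfrac{39}{40}\big(\pi+\tfrac87\nu\big).$$
Over $s>0$, the integrals of $\pi$ and $\nu$ are the averages of $b_d$ and of $\mathbb E[Z_d-b_d]$. By (9), the expected objective exceeds the optimum by at most $\frac{39}{20}\mathrm{AoM}(\mathbf p_o)$.

The lower bound is the usual two-agent argument (cf. [14]). Take $A=\{-1,-1,1,1\}$ and one group with agents at $\pm\theta$. By symmetry, assume that $\langle1\rangle$ has probability at most $1/2$. The agent at $\theta$ pays $1-\theta$ for $\langle1\rangle$ and $1+\theta$ for every other pair, so this probability cannot rise when she reports $2$. With agents at $-\theta$ and $2$, the pair $\langle1\rangle$ has value $1+\theta$ and all others have value 3. Letting $\theta\to0$ gives the bound 2. ∎

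With one facility, beating 3 requires a central rule that is not a fixed lottery over the groups. We show that any such rule leaves the local rule too little freedom.

**Theorem 6.** *For one facility and the Average-of-Max cost, every strategyproof randomized distributed mechanism has distortion at least 3.*

*Proof.* Suppose that the distortion is $\rho<3$. Choose $k$ with $3-2/k>\rho$, and take the candidates $0,1,\dots,k+1$. Fix consecutive candidates $z,z+1$ and let $\tau=z+\frac12$. We first prove:

$(**)$ *The probability that a group sends a location above $\tau$ does not change when one of its agents moves while staying strictly on the same side of $\tau$.*

For $S\subseteq\{1,\dots,k\}$, let $\beta(S)$ be the probability of the output $z+1$ when the groups in $S$ send $z+1$ and the others send $z$. Use single-agent groups, with group $d$ at $\tau+\delta$ and the others at $z$. As $\delta\to0$ we get $1+2(k-1)\beta(\{d\})\le\rho$, so $\beta(\{d\})<1/k$. Since $\beta(\{1,\dots,k\})=1$, the function $\beta$ is not additive. Fix $S$ and $d\notin S$ with
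$$\beta(S\cup\{d\})\ne\beta(S)+\beta(\{d\}).\tag{10}$$

For a set $T$ not containing $d$, let $W_T(y)$ be the output when $d$ sends $y$, the groups in $T$ send $z+1$, and the rest send $z$. Single agents at $\tau\pm\delta$ can imitate each other. Changing $T$ one group at a time, we see that $\mathbb E|\tau-W_T(y)|$ does not depend on $T$. For $y\notin\{z,z+1\}$, it follows that $\Pr[W_T(y)=y]$ does not depend on $T$.

Thus, for every $y$, the law of $W_S(y)$ arises from that of $W_\emptyset(y)$ by moving some signed mass $B(y)$ from $z$ to $z+1$. With $\psi(x)=|x-z-1|-|x-z|$, this gives
$$\mathbb E|x-W_S(y)|-\mathbb E|x-W_\emptyset(y)|=B(y)\psi(x).\tag{11}$$
By (10), $B(z)\ne B(z+1)$.

Now let group $d$ be arbitrary, and fix all its reports but one. Let $Y(x)$ be its representative when the remaining agent reports $x$, and let $b(x)=\mathbb E[B(Y(x))]$. For $T\in\{S,\emptyset\}$, strategyproofness gives
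$$U_T(x):=\mathbb E|x-W_T(Y(x))|=\min_{x'}\mathbb E|x-W_T(Y(x'))|.$$
Hence $U_T$ is 1-Lipschitz.

We apply the envelope argument (see [12]). The function $x\mapsto\mathbb E|x-W_T(Y(x_0))|$ is at least $U_T$ and equals it at $x_0$. So the two have the same derivative at every non-integer $x_0$ where $U_T$ is differentiable. By (11), the Lipschitz function $V=U_S-U_\emptyset$ satisfies $V=b\psi$ everywhere and $V'=b\psi'$ almost everywhere. On each side of $\tau$ we have $\psi\ne0$. There $b=V/\psi$ is locally Lipschitz with derivative 0 almost everywhere, so it is constant.

Applied to a single-agent group, this shows that $B(y)=B(z)$ for $y\le z$ and $B(y)=B(z+1)$ for $y\ge z+1$. For an arbitrary group we therefore have
$$b(x)=B(z)+\big(B(z+1)-B(z)\big)\Pr[Y(x)>\tau].$$
All groups use the same local rule, so $(**)$ follows.

By $(**)$, a two-agent group with $x_1<\tau<x_2$ sends a location above $\tau$ with a probability $q_\tau$ that depends only on $\tau$. For $1\le z\le k$, place its agents at $z-\frac12-\delta$ and $z+\frac12+\delta$. The group then sends $z$ with probability $q_{z-1/2}-q_{z+1/2}$. These $k$ differences sum to at most 1, so one of them is at most $1/k$.

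Let the corresponding group be the only one. The location $z$ has value $\frac12+\delta$, and every other candidate has value at least $\frac32$. Letting $\delta\to0$ gives $\rho\ge3-2/k$, a contradiction. ∎

## 6 Conclusions and Future Work

For mechanisms with independent coins, we determined the optimal distortion under three of the four objectives of [16], and under all four when there is one facility. Three directions remain. The first is to close the gap between 2 and $59/20$ for the Average-of-Max cost with two facilities. The second concerns additional information: our lower bounds do not cover mechanisms whose steps share a random seed, or that signal through labels on copies of a location. The third is to find the optimal distortion for each fixed number of groups.

## Appendix

*Proof of Lemma 2.* Let $s_1,\dots,s_k$ be the marking probabilities and let $\mu$ be their mean. If $\mu=0$ then $Q=0$, so assume $\mu>0$. Let $e_2$ and $e_3$ be the averages of the products of the $s_d$ over all two-element and three-element sets of groups. Then $Q=3e_2-2e_3$.

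The $(k-3)$-th derivative of $\prod_d(X-s_d)$ is a positive multiple of $X^3-3\mu X^2+3e_2X-e_3$. By Rolle's theorem, this cubic has three nonnegative real roots $x,y,z$. The AM–GM inequality gives $e_3\le\mu^3$. Schur's inequality,
$$(x+y+z)^3+9xyz\ge4(x+y+z)(xy+yz+zx),$$
gives $4\mu e_2\le3\mu^3+e_3$. Hence
$$Q\le\frac94\mu^2+\Big(\frac3{4\mu}-2\Big)e_3.$$

**Case 1:** $\mu\ge3/8$. Then $Q\le\frac94\mu^2$, so
$$\frac{\kappa-\mu}{\mu}\,Q\le\frac94\mu(\kappa-\mu)\le\frac9{16}\kappa^2.$$

**Case 2:** $\mu<3/8$. Then $Q\le3\mu^2-2\mu^3$, so $\frac{\kappa-\mu}{\mu}Q\le\varphi(\mu)$, where $\varphi(\mu)=\mu(3-2\mu)(\kappa-\mu)$. On $[0,\frac38]$,
$$\varphi'(\mu)=(3-4\mu)(\kappa-\mu)-\mu(3-2\mu)\ge\tfrac32\cdot\tfrac58-\tfrac38\cdot\tfrac94>0.$$
Therefore $\varphi(\mu)\le\varphi(\frac38)=\frac94\cdot\frac38\,(\kappa-\frac38)\le\frac9{16}\kappa^2$.

Finally, $F\ge\mu/\kappa$ implies $(1-F)/F\le(\kappa-\mu)/\mu$, which completes the proof in both cases. ∎
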